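# A Short Proof of the Lasso Guarantees for β-Mixing Heavy Tailed Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wong, Li and Tewari proved finite sample error bounds for the lasso estimate of the best linear predictor in a stationary β-mixing time series with subweibull tails. Their proof rests on the Bernstein inequality of Merlevède, Peligrad and Rio, which requires a long argument with Cantor-like sets and adaptive truncation. We give a short, self-contained proof that covers the same mixing rates and tails, with a slightly better sample size threshold and success probability. The main step is a doubling argument: a sum of $2n$ consecutive terms equals two independent sums of $n$ terms, plus an error whose subweibull norm does not grow with $n$.

## 1 Introduction

The theory of sparse estimation was largely built for independent, light tailed samples, and time series often have neither property. For the lasso, the deterministic part of the analysis is unaffected. The work lies in verifying a restricted eigenvalue (RE) condition and a deviation bound (DB) for dependent data.

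Wong, Li and Tewari [20] did this without a parametric model. They assume that the β-mixing coefficients decay like $\exp(-cn^{\gamma_1})$, that the observations are subweibull($\gamma_2$), and that $\gamma=(1/\gamma_1+2/\gamma_2)^{-1}<1$. Their main result [20, Corollary 9] says that the lasso estimates an $s$-sparse $p\times q$ best linear predictor at the rate $\sqrt{s\log(pq)/T}$. It applies once the sample size $T$ is of order $(s\log p)^{1/\gamma}+(\log pq)^{2/\gamma-1}$.

The difficulty is concentrated in one scalar inequality. For centered products $\xi_t$ of linear functionals of the data, suitably normalized, one needs

$$\mathbb P\big(|\xi_1+\dots+\xi_T|>x\big)\le 2\exp\big(-c_0\min\{x^2/T,\;x^\gamma\}\big).\tag{1}$$

In [20], a version of (1) is deduced from the main theorem of Merlevède, Peligrad and Rio [13]. We prove (1) directly, using one truncation level and one recursion, and then derive the lasso guarantees in full. Every lemma that we need is proved here.

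### 1.1 Summary of Earlier Work

The proof in [13] places blocks along a Cantor-like set, changes the truncation level from one scale to the next, and must then account for the deleted indices. That theorem is more general than (1): it covers maxima of partial sums of nonstationary τ-mixing sequences and tracks a variance parameter. To apply it, [20] bounds this parameter using results of Viennet [18]. The RE condition then requires a net argument from Basu and Michailidis [1] and a lemma of Loh and Wainwright [10]. We use none of these results.

Later work on heavy tailed time series, such as [6, 8], relies on the same inequality, and we know of no earlier short proof of it for all $\gamma<1$. The precursor [19] of [20] uses elementary blocking, but treats subgaussian data. The companion result in [20] on Gaussian α-mixing processes does not depend on [13], and we do not revisit it.

Our individual tools are classical:

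- Maximal coupling is due to Goldstein [7] and Berbee [2]; see [16, Theorem 5.1]. For its use in concentration under stronger dependence conditions, see [15].
- Alternating blocks are used as in Yu [21].
- Dyadic induction appears in [11, 12, 13], and the rule for adding dependent subgamma variables is [12, Lemma 13].
- Maurey's sampling method was applied to restricted eigenvalues in [9, 14, 17].

Our contribution is to combine maximal coupling with doubling. No gaps are then needed inside a block, which removes both the Cantor construction and the changing truncation levels.

### 1.2 Organization of the Paper

Section 2 describes the problem, the deterministic reduction and the idea of the proof. Section 3 states the DB and RE bounds and the resulting lasso guarantees. The proofs are in the appendices, with the new argument in Appendix B.3.

## 2 Preliminaries

Let $(X_t,Y_t)_{t\ge1}$ be a stationary, square integrable process in $\mathbb R^p\times\mathbb R^q$. Let $\mathbf X$ and $\mathbf Y$ be the matrices with rows $X_t'$ and $Y_t'$ for $t\le T$. The target and its lasso estimate are

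$$\Theta^\star=\arg\min_{\Theta\in\mathbb R^{p\times q}}\mathbb E\|Y_1-\Theta'X_1\|_2^2,\qquad \hat\Theta\in\arg\min_{\Theta\in\mathbb R^{p\times q}}\ \frac1T\|\mathbf Y-\mathbf X\Theta\|_F^2+\lambda_T\|\Theta\|_1 .$$

Put $W_t=Y_t-\Theta^{\star\prime}X_t$ and $\mathbf W=\mathbf Y-\mathbf X\Theta^\star$. The normal equations for $\Theta^\star$ give $\mathbb E X_tW_t'=0$.

### 2.1 Notation

For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm. We write $\Sigma=\mathbb EX_1X_1'$ and $\hat\Gamma=\mathbf X'\mathbf X/T$. A random variable $Z$ has law $\mathcal L(Z)$ and norms $\|Z\|_{L^r}=(\mathbb E|Z|^r)^{1/r}$. Total variation distance is $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

### 2.2 Sparsity and Stationarity Assumptions

**Assumption 1.** $\Theta^\star$ has at most $s$ nonzero entries.

**Assumption 2.** The sequence $(X_t,Y_t)$ is strictly stationary, and $\lambda_{\min}(\Sigma)>0$.

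Positivity of $\lambda_{\min}(\Sigma)$ is implicit in [20], whose thresholds divide by it. The zero mean assumption made there will not be needed.

### 2.3 A Master Theorem

The following deterministic statement is standard [3, 10]. Appendix A contains its proof.

**Theorem 1 (Estimation and Prediction Errors).** *Let Assumption 1 hold. Let $\alpha,\lambda_T>0$ and $\tau\ge0$ satisfy $32s\tau\le\alpha$, and suppose that*

$$v'\hat\Gamma v\ge\alpha\|v\|_2^2-\tau\|v\|_1^2\quad\text{for all }v\in\mathbb R^p,\tag{RE}$$

$$\|\mathbf X'\mathbf W\|_\infty/T\le\lambda_T/4.\tag{DB}$$

*Then $\Delta=\hat\Theta-\Theta^\star$ satisfies*

$$\|\Delta\|_F\le\frac{4\sqrt s\,\lambda_T}{\alpha},\qquad \|\Delta'\hat\Gamma\Delta\|_F\le\frac1T\|\mathbf X\Delta\|_F^2\le\frac{32s\lambda_T^2}{\alpha}.\tag{2}$$

**Remark 1.** The displayed prediction bound in [20] has a square on $\|\Delta'\hat\Gamma\Delta\|_F$. This is a misprint, since that form is not invariant under rescaling the data. Both the prediction error defined in [20] and the quantity bounded in its proof appear in (2).

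### 2.4 Proof Strategy for the RE and DB Bounds

Both conditions follow from (1) by a union bound over a finite set, so we describe only the proof of (1).

Truncate the summands at level $L$ and group them into blocks of length $m$. Making the truncation and mixing errors as small as $e^{-cx^\gamma}$ requires $mL\approx x$. The ordinary Bernstein inequality is then useless, because one block may be as large as the whole deviation. We need to show that a block has Bernstein scale $(mL)^{1-\gamma}$ instead of $mL$.

Let $V_n$ be a sum of $n$ consecutive truncated terms. Maximal coupling gives

$$V_{2n}=V_n+V_n^*+D_n,$$

where $V_n^*$ is an independent copy of $V_n$. The error $D_n$ collects only the terms that come before the coupling succeeds, so it is subweibull($\gamma$) uniformly in $n$. It is also $O(nL)$, and these two facts give it Bernstein scale $O((nL)^{1-\gamma})$. Summing a geometric series over $n=1,2,4,\dots,m/2$ yields the scale we need.

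### 2.5 A Brief Overview of β-Mixing

For random elements $U$ and $V$, let

$$\beta(U,V)=d_{\rm TV}\big(\mathcal L(U,V),\ \mathcal L(U)\otimes\mathcal L(V)\big).$$

This is the usual equivalent form of the definition by partitions [5, 16]. The coefficient $\beta(n)$ of a process is the supremum over $t$ of this quantity, with $U$ the path up to time $t$ and $V$ the path from time $t+n$ on. Applying a measurable function to each observation cannot increase $\beta(n)$.

Suppose $B_1,\dots,B_N$ are functions of the process on successive time intervals at distance at least $m$ from each other. Detach $B_N$ from the others, then $B_{N-1}$, and so on. The triangle inequality gives

$$d_{\rm TV}\big(\mathcal L(B_1,\dots,B_N),\ \mathcal L(B_1)\otimes\dots\otimes\mathcal L(B_N)\big)\le N\beta(m).\tag{3}$$

## 3 Subweibull Random Vectors under β-Mixing

### 3.1 Subweibull Norms and the DB and RE Bounds

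For $\theta>0$, the subweibull($\theta$) norm of a random variable is $\|Z\|_{\psi_\theta}=\sup_{r\ge1}r^{-1/\theta}\|Z\|_{L^r}$. For a random vector, $\|X\|_{\psi_\theta}=\sup_{\|v\|_2=1}\|v'X\|_{\psi_\theta}$. The Cauchy–Schwarz and triangle inequalities give

$$\|UV\|_{\psi_{\theta/2}}\le2^{2/\theta}\|U\|_{\psi_\theta}\|V\|_{\psi_\theta},\qquad\|Z-\mathbb EZ\|_{\psi_\theta}\le2\|Z\|_{\psi_\theta}.\tag{4}$$

The remaining assumptions are those of [20].

**Assumption 3.** For some $c,\gamma_1>0$, the coefficients of $(X_t,Y_t)$ satisfy $\beta(n)\le2\exp(-cn^{\gamma_1})$ for all $n\ge1$.

**Assumption 4.** For some $\gamma_2>0$, we have $\|X_t\|_{\psi_{\gamma_2}}\le K_X$ and $\|Y_t\|_{\psi_{\gamma_2}}\le K_Y$.

**Assumption 5.** $\gamma:=(1/\gamma_1+2/\gamma_2)^{-1}<1$.

Define

$$K_0=2^{2/\gamma_2}K_X^2,\qquad K=2^{2/\gamma_2}\big(K_Y+K_X(1+\|\Theta^\star\|_{\rm op})\big)^2,$$

$$\alpha=\frac{\lambda_{\min}(\Sigma)}2,\qquad\kappa=\frac{K_0}{\lambda_{\min}(\Sigma)},\qquad T_{\rm eff}=\min\Big\{\frac T{\kappa^2},\Big(\frac T\kappa\Big)^\gamma\Big\}.$$

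Clearly $K\ge K_0$. Taking $r=2$ in the definition of the norm shows that $\kappa\ge1$.

Let $c_0\in(0,1]$ be the constant of Lemma 7 with $\theta=\gamma_2/2$. It depends only on $c,\gamma_1,\gamma_2$. Fix any $c'>0$ and set

$$C_1=272/c_0,\qquad C_2=\max\big\{C_1,\ ((1+c')/c_0)^{1/\gamma}\big\}.$$

**Proposition 2 (Deviation Bound).** *Under Assumptions 2–5, if $T\ge(\log pq)^{2/\gamma-1}$, then*

$$\mathbb P\Big(\frac1T\|\mathbf X'\mathbf W\|_\infty>C_2K\sqrt{\frac{\log pq}T}\Big)\le2(pq)^{-c'}.$$

**Proposition 3 (Restricted Eigenvalue).** *Under Assumptions 2–5, let $0<h\le T_{\rm eff}/C_1$. With probability at least $1-2e^{-h}$, condition (RE) holds with $\tau=\alpha\log p/(2h)$.*

### 3.2 Estimation and Prediction Errors

**Corollary 4 (Lasso Guarantees).** *Let Assumptions 1–5 hold, and let $\lambda_T=4C_2K\sqrt{\log(pq)/T}$.*

*(a) Suppose $T\ge(\log pq)^{2/\gamma-1}$, and let $h>0$ satisfy $16s\log p\le h\le T_{\rm eff}/C_1$. Then the bounds (2) hold with probability at least $1-2e^{-h}-2(pq)^{-c'}$.*

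*(b) In particular, let $\tilde c=(54\kappa)^{-\gamma}/(2C_1)$ and suppose*

$$T\ge\max\left\{C_1(\log pq)^{\frac2\gamma-1},\ \ \frac{54K\,[\,2\max\{8s/\tilde c,\,C_1\}\log p\,]^{1/\gamma}}{\lambda_{\min}(\Sigma)},\ \ \Big(\frac{54K}{\lambda_{\min}(\Sigma)}\Big)^{\frac{2-\gamma}{1-\gamma}}\Big(\frac{C_2}{C_1}\Big)^{\frac1{1-\gamma}}\right\}.$$

*Then the bounds (2) hold with probability at least $1-2\exp(-\tilde c\,T^\gamma)-2(pq)^{-c'}$.*

**Remark 2.** Part (b) is [20, Corollary 9], with the term $2T\exp(-\tilde cT^\gamma)$ improved to $2\exp(-\tilde cT^\gamma)$. Part (a) shows that, for $p\ge2$, a sample size of order

$$\kappa^2s\log p+\kappa(s\log p)^{1/\gamma}+(\log pq)^{2/\gamma-1}$$

is already enough.

## Appendix A. Proof of the Master Theorem

Let $S$ be the support of $\Theta^\star$. Comparing the lasso objective at $\hat\Theta$ and at $\Theta^\star$, and then using (DB), gives

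$$\frac1T\|\mathbf X\Delta\|_F^2\le\frac2T\operatorname{tr}(\Delta'\mathbf X'\mathbf W)+\lambda_T\big(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big)\le\frac{\lambda_T}2\big(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big).$$

The left side is nonnegative, so $\|\Delta\|_1\le4\|\Delta_S\|_1\le4\sqrt s\|\Delta\|_F$. Summing (RE) over the columns of $\Delta$, we get

$$\frac\alpha2\|\Delta\|_F^2\le\alpha\|\Delta\|_F^2-\tau\|\Delta\|_1^2\le\frac1T\|\mathbf X\Delta\|_F^2\le\frac32\lambda_T\sqrt s\,\|\Delta\|_F.$$

Hence $\|\Delta\|_F\le3\sqrt s\lambda_T/\alpha$ and $\|\mathbf X\Delta\|_F^2/T\le9s\lambda_T^2/(2\alpha)$. Finally, $\Delta'\hat\Gamma\Delta$ is positive semidefinite, so its Frobenius norm is at most its trace $\|\mathbf X\Delta\|_F^2/T$. ∎

## Appendix B. Proofs for Subweibull Random Vectors under β-Mixing

### B.1 Subgamma Random Variables

For $\sigma,b>0$, write $Z\in\mathcal G(\sigma,b)$ if

$$\log\mathbb Ee^{\eta Z}\le\frac{\sigma^2\eta^2}{1-b|\eta|}\quad\text{whenever }|\eta|<1/b.$$

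This is the usual subgamma class [4, Section 2.4]. It grows with $\sigma$ and $b$.

**Lemma 5.**

*(a) If $Z\in\mathcal G(\sigma,b)$ and $x>0$, then $\mathbb P(|Z|>x)\le2\exp\big(-x^2/(4\sigma^2+2bx)\big)$.*

*(b) A sum of $N$ independent members of $\mathcal G(\sigma,b)$ lies in $\mathcal G(\sqrt N\sigma,b)$.*

*(c) If $Z_i\in\mathcal G(\sigma_i,b_i)$ for $i=1,2$, with any dependence, then $Z_1+Z_2\in\mathcal G(\sigma_1+\sigma_2,\,b_1+b_2)$.*

*(d) Let $0<\gamma<1$ and $A\ge1$. If $\mathbb EZ=0$, $\|Z\|_{\psi_\gamma}\le A$ and $|Z|\le M$, then $Z\in\mathcal G(C,CM^{1-\gamma})$ with $C=Ae^{1+2/\gamma}$.*

*Proof.* Part (a) is the Chernoff bound with $\eta=\pm x/(2\sigma^2+bx)$. Part (b) is immediate.

For (c), let $\sigma=\sigma_1+\sigma_2$, $b=b_1+b_2$ and $|\eta|<1/b$. The weights $w_i=b_i|\eta|+(1-b|\eta|)\sigma_i/\sigma$ sum to one and satisfy $w_i>b_i|\eta|$. By Hölder's inequality,

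$$\log\mathbb Ee^{\eta(Z_1+Z_2)}\le\sum_iw_i\log\mathbb Ee^{\eta Z_i/w_i}\le\sum_i\frac{\sigma_i^2\eta^2}{w_i-b_i|\eta|}=\frac{\sigma^2\eta^2}{1-b|\eta|}.$$

For (d), let $j\ge2$ be an integer and put $r=2+\gamma(j-2)\in[2,j]$. Using $j^j\le e^jj!$ and $j\le e^j$,

$$\mathbb E|Z|^j\le M^{j-r}A^rr^{r/\gamma}\le M^{(1-\gamma)(j-2)}A^jj^{\,j+2/\gamma}\le j!\,C^jM^{(1-\gamma)(j-2)}.$$

Summing the exponential series gives $\mathbb Ee^{\eta Z}\le1+C^2\eta^2/(1-CM^{1-\gamma}|\eta|)$ whenever the denominator is positive. ∎

### B.2 Maximal Coupling

We include a proof of the finite dimensional form of Goldstein's coupling [7]. For a measure $\mu$ on $\mathbb R^d$, let $\mu_k$ be its marginal on coordinates $k,\dots,d$. For a vector $U$, let $U_{k:d}=(U_k,\dots,U_d)$.

**Lemma 6.** *For probability measures $P,Q$ on $\mathbb R^d$, there exist $U\sim P$ and $U^*\sim Q$ such that*

$$\mathbb P(U_{k:d}\ne U^*_{k:d})\le d_{\rm TV}(P_k,Q_k)\quad\text{for every }k=1,\dots,d.$$

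*Proof.* Let $\mu=P\wedge Q$ be the measure whose density is the smaller of the two densities. Its mass is $1-d_{\rm TV}(P,Q)$.

We use induction on $d$, starting from empty vectors. Construct $U_{2:d}\sim P_2$ and $U^*_{2:d}\sim Q_2$ satisfying the claims for $k\ge2$. The measure $\nu=\mathbb P(U_{2:d}=U^*_{2:d}\in\cdot\,)$ is at most $P_2\wedge Q_2$ and has at least the same mass. Hence $\nu=P_2\wedge Q_2\ge\mu_2$.

Let $E$ be the event that $U_{2:d}=U^*_{2:d}$ and that an independent uniform variable on $[0,1]$ is at most $(d\mu_2/d\nu)(U_{2:d})$. Restricted to $E$, both vectors have law $\mu_2$. Restricted to $E^c$, they have laws $(P-\mu)_2$ and $(Q-\mu)_2$.

On $E$, draw a common value $U_1=U_1^*$ from the conditional law, under $\mu$, of the first coordinate given the others. On $E^c$, draw $U_1$ and $U_1^*$ from the corresponding conditional laws under $P-\mu$ and $Q-\mu$. Then $U\sim P$ and $U^*\sim Q$. They agree on $E$, which has probability $1-d_{\rm TV}(P,Q)$. ∎

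### B.3 Concentration for Sums of β-Mixing Subweibull Random Variables

**Lemma 7.** *Let $(\xi_t)$ be a strictly stationary, centered real sequence with $\|\xi_t\|_{\psi_\theta}\le1$ and $\beta(n)\le2\exp(-cn^{\gamma_1})$. Suppose $\gamma=(1/\gamma_1+1/\theta)^{-1}<1$. There is a constant $c_0\in(0,1]$, depending only on $c,\gamma_1,\theta$, such that for all $T\ge1$ and $x\ge0$,*

$$\mathbb P\Big(\Big|\sum_{t=1}^T\xi_t\Big|>x\Big)\le2\exp\big(-c_0\min\{x^2/T,\ x^\gamma\}\big).$$

*Proof.* The letter $C$ denotes constants that depend only on $c,\gamma_1,\theta$ and may change from line to line. Put $y=\min\{x^2/T,x^\gamma\}$. It is enough to prove

$$\mathbb P\Big(\Big|\sum_{t=1}^T\xi_t\Big|>5x\Big)\le Ce^{-y/C}.\tag{5}$$

Indeed, replacing $x$ by $x/5$ divides $y$ by at most $25$. Also, a bound on a probability remains valid when raised to a power in $(0,1]$, and this reduces the prefactor to $2$.

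In proving (5) we may assume $y\ge e$. In particular, $x^\gamma\ge e$ and $T\le x^2$. Let $L=x^{\gamma/\theta}$, and let $m\ge 1$ be the largest power of two not exceeding $x^{\gamma/\gamma_1}$. Then

$$mL\le x,\qquad\beta(m)\le2e^{-x^\gamma/C}.$$

**Step 1: Truncation.** Let $\zeta_t$ be $\xi_t\mathbf 1\{|\xi_t|\le L\}$ minus its mean. Then $|\zeta_t|\le2L$ and $\|\zeta_t\|_{\psi_\gamma}\le\|\zeta_t\|_{\psi_\theta}\le2$. Take $r=x^\gamma/e\ge1$. Markov's inequality and $L\le x$ give

$$\mathbb P\Big(\Big|\sum_{t=1}^T(\xi_t-\zeta_t)\Big|>x\Big)\le\frac{2T}x\,\mathbb E\big[|\xi_1|\mathbf 1\{|\xi_1|>L\}\big]\le2T\Big(\frac{r^{1/\theta}}L\Big)^r=2Te^{-x^\gamma/(e\theta)}.\tag{6}$$

**Step 2: Doubling.** Let $V_n=\zeta_1+\dots+\zeta_n$. We claim that

$$V_m\in\mathcal G\big(C\sqrt m,\ Cx^{1-\gamma}\big).\tag{7}$$

For $n\ge1$, apply Lemma 6 to

$$P=\mathcal L(\zeta_{n+1},\dots,\zeta_{2n},V_n),\qquad Q=\mathcal L(\zeta_{n+1},\dots,\zeta_{2n})\otimes\mathcal L(V_n).$$

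The last marginals coincide, so the last coordinates agree almost surely. For $k\le n$, the definition of $\beta$ gives $d_{\rm TV}(P_k,Q_k)\le\beta(k)$. We thus obtain a copy $(\zeta^*_{n+1},\dots,\zeta^*_{2n})$ of $(\zeta_{n+1},\dots,\zeta_{2n})$ that is independent of $V_n$ and satisfies $\mathbb P(\zeta_{n+k}\ne\zeta^*_{n+k})\le\beta(k)$. By stationarity, its sum $V_n^*$ is an independent copy of $V_n$, and

$$V_{2n}=V_n+V_n^*+D_n,\qquad D_n=\sum_{k=1}^n(\zeta_{n+k}-\zeta^*_{n+k}).$$

The error $D_n$ is centered, and $|D_n|\le4nL$. Its $k$th term vanishes outside an event of probability at most $\beta(k)$. So for every $r\ge1$, the Cauchy–Schwarz inequality gives

$$\|D_n\|_{L^r}\le2\|\zeta_1\|_{L^{2r}}\sum_{k\ge1}\beta(k)^{1/(2r)}\le Cr^{1/\theta}\int_0^\infty e^{-cz^{\gamma_1}/(2r)}\,dz\le Cr^{1/\theta+1/\gamma_1}=Cr^{1/\gamma}.$$

By Lemma 5(d), $D_n\in\mathcal G(C,C(nL)^{1-\gamma})$, and likewise $V_1\in\mathcal G(C,CL^{1-\gamma})$. Parts (b) and (c) now show that $V_n\in\mathcal G(\sigma_n,b_n)$ for $n=1,2,4,\dots$, where $\sigma_1=C$, $b_1=CL^{1-\gamma}$ and

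$$\sigma_{2n}=\sqrt2\,\sigma_n+C,\qquad b_{2n}=b_n+C(nL)^{1-\gamma}.$$

Since $\gamma<1$, summing the two geometric series gives $\sigma_m\le C\sqrt m$ and $b_m\le C(mL)^{1-\gamma}$. This proves (7).

**Step 3: Alternating blocks.** Cut $\zeta_1+\dots+\zeta_T$ into $\lfloor T/m\rfloor$ blocks of length $m$ and a remainder. The remainder has absolute value at most $2mL\le2x$.

If the odd-numbered blocks were independent, their sum would lie in $\mathcal G(C\sqrt T,Cx^{1-\gamma})$, by (7) and Lemma 5(b). Therefore, by Lemma 5(a) and (3), their actual sum exceeds $x$ in absolute value with probability at most

$$2\exp\Big(-\frac{x^2}{C(T+x^{2-\gamma})}\Big)+T\beta(m)\le2e^{-y/C}+2Te^{-x^\gamma/C}.$$

The same holds for the even-numbered blocks. Together with (6), this bounds the left side of (5) by $4e^{-y/C}+6Te^{-x^\gamma/C}$. Since $T\le x^2$, the factor $T$ is absorbed by the exponential after enlarging the constants. This proves (5). ∎

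### B.4 Proofs of the Deviation and RE Bounds

*Proof of Proposition 2.* For each $(i,j)$, the sequence $X_{ti}W_{tj}$ is stationary and centered, and it inherits Assumption 3. We have $\|W_{tj}\|_{\psi_{\gamma_2}}\le K_Y+K_X\|\Theta^\star\|_{\rm op}$, so (4) gives $\|X_{ti}W_{tj}\|_{\psi_{\gamma_2/2}}\le K$.

Apply Lemma 7 to $X_{ti}W_{tj}/K$ with $\theta=\gamma_2/2$ and $x=C_2\sqrt{T\log pq}$. The condition on $T$ gives $\min\{x^2/T,x^\gamma\}\ge C_2^\gamma\log pq$. Each entry of $\mathbf X'\mathbf W$ therefore exceeds $Kx$ in absolute value with probability at most $2(pq)^{-1-c'}$. Sum over the $pq$ entries. ∎

*Proof of Proposition 3.* For unit vectors $u,w$, (4) shows that the centered variables $(u'X_t)(w'X_t)-u'\Sigma w$ have $\psi_{\gamma_2/2}$ norm at most $2K_0$. Divide them by $2K_0$ and apply Lemma 7 with $x=T\alpha/(2K_0)=T/(4\kappa)$. By homogeneity, for any fixed $u,w\in\mathbb R^p$,

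$$|u'(\hat\Gamma-\Sigma)w|\le\alpha\|u\|_2\|w\|_2\tag{8}$$

except with probability at most $2e^{-c_0T_{\rm eff}/16}\le2e^{-17h}$.

If $p=1$, then (8) with $u=w=1$ already gives (RE). If $2h\le\log p$, then $\tau\ge\alpha$ and (RE) is trivial. In the remaining case, put $k=\lceil2h/\log p\rceil\le4h/\log p$. Let $\mathcal N$ be the set of averages of $k$ vectors from $\{\pm e_1,\dots,\pm e_p\}$, with repetitions allowed. Then $|\mathcal N|^2\le(2p)^{2k}\le p^{4k}\le e^{16h}$. So with probability at least $1-2e^{-h}$, (8) holds for all $u,w\in\mathcal N$.

Fix data for which this happens, and fix $v$ with $\|v\|_1=1$. Consider the random vector that equals $\operatorname{sign}(v_i)e_i$ with probability $|v_i|$. Let $u$ and $w$ be independent, each an average of $k$ independent copies of this vector. They lie in $\mathcal N$, have mean $v$, and satisfy $\mathbb E\|u\|_2^2\le\|v\|_2^2+1/k$. Taking expectations over $u$ and $w$ in (8),

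$$|v'(\hat\Gamma-\Sigma)v|=\big|\mathbb E\,u'(\hat\Gamma-\Sigma)w\big|\le\alpha\big(\mathbb E\|u\|_2\big)^2\le\alpha\|v\|_2^2+\alpha/k.$$

Since $v'\Sigma v\ge2\alpha\|v\|_2^2$ and $\alpha/k\le\tau$, this is (RE) for $\|v\|_1=1$. The general case follows by scaling. ∎

### B.5 Proof of the Lasso Guarantees

*Proof of Corollary 4.* If $pq=1$ the probability bounds are vacuous, so we may assume $\lambda_T>0$.

(a) Outside an event of probability at most $2e^{-h}+2(pq)^{-c'}$, Propositions 2 and 3 give (DB) and (RE). The inequality $h\ge16s\log p$ gives $32s\tau\le\alpha$, so Theorem 1 applies.

(b) We check the conditions of (a) for $h=\tilde c\,T^\gamma$, using $54K/\lambda_{\min}(\Sigma)\ge\kappa\ge1$ and $C_2\ge C_1\ge1$. The first threshold gives $T\ge(\log pq)^{2/\gamma-1}$. The second gives $h\ge16s\log p$. The third gives $T^{1-\gamma}\ge\kappa^{2-\gamma}$, and hence $T_{\rm eff}=(T/\kappa)^\gamma\ge C_1h$. ∎
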